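\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}

\title{\bf Counting the Singular Values of Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sedghi, Gupta and Long showed that the singular values of a 2D
multi-channel circular convolution are those of a family of small matrices,
one for each frequency. We prove this without diagonalizing the layer: the
number of times a value occurs in either list is a trace, and the two traces
agree term by term. The same expansion justifies clipping the singular
values one frequency at a time.
\end{abstract}

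\section{Introduction}

How much a linear layer can stretch or shrink a signal, or a gradient, is
determined by its singular values. For a convolutional layer with $m$
channels on an $n \times n$ grid, these belong to an $mn^2 \times mn^2$
matrix $M$, which is usually too large to decompose numerically.
\citet[Theorem 6]{sedghi} reduced the problem to $n^2$ matrices $P_u$ of size
$m \times m$, read off from the Fourier transform of the kernel. As in their
work, our layers have stride $1$ and wrap around at the edges of the grid.

Their theorem says that two lists of numbers are the same. The proofs we know
reach it by way of vectors, splitting the space of feature maps into
frequencies and following the layer on each piece. Here we compare the two
lists directly.

\paragraph{Summary of Results:}
We prove the theorem in full, multiplicities included
(Theorem~\ref{thm:main}). The proof multiplies out a polynomial in $M^T M$ and
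sums a geometric series. It constructs no basis, invariant subspace,
eigenvector or singular vector. It also covers rectangular grids and unequal
numbers of input and output channels. Although no singular vectors are found,
the clipping step in the regularizer of \citet{sedghi} still follows
(Section~\ref{s:reg}). The best earlier proof is itself short, and our saving
over it is in what must be constructed and checked, not in the number of
lines; Section~\ref{s:compare} makes the comparison.

\paragraph{Related work:}
\citet{sedghi} diagonalize the $m^2$ single-channel blocks of $M$, and then
assemble a singular value decomposition (SVD) of the resulting array of
diagonal matrices. They credit \citet{bibi} with a closely related,
independent result. \citet[Appendix A]{trockman} block diagonalize $M$ using
the convolution theorem and a permutation.

The simplest earlier proof that we know applies the layer to an orthonormal
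basis of plane waves. It is given by \citet{betteray}, building on
\citet{kahl}. The same decomposition is derived from translation equivariance
by \citet{qing} and, for finite abelian groups, by \citet{daniely}. For block
circulant matrices it is classical \citep{davis,tee}.

Closest to our argument is that of \citet[Corollary 2]{smarandache}, who
obtained the 1D form of the theorem for parity-check matrices of quasi-cyclic
codes. They represent $M^T M$ by a matrix polynomial, and evaluate its
eigenvector equation at the roots of unity. Our Lemma~\ref{l:expand} is the
same standard correspondence between circulants and polynomials; we dispense
with the eigenvector equation.

Comparing spectra through traces of polynomials is also an old idea. It is a
standard route to limit theorems for Toeplitz matrices \citep{kac,gray}, and
\citet{babai} described the spectra of Cayley graphs by power sums and
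characters. Lemma~\ref{l:trace} is the simplest case of the formula for the
character of a regular representation \citep[Section 2.4]{serre}. Our
contribution is to put these ingredients together into a proof of this
theorem, which we have not seen done. No result from these works is assumed
below.

\paragraph{Overview of the Analysis:}
The layer is a combination of shifts, and $P_u$ is the same combination with a
root of unity in place of each shift. For a 1D example with one channel, let
$S$ be the cyclic shift of three positions, let $M = I + S$, and let
$P_u = 1 + \omega^u$ with $\omega = e^{2\pi i/3}$. For $f(x) = (x-1)/3$,
\[
f(M^T M) = \tfrac13 (I + S + S^{-1}),
\qquad
f(|P_u|^2) = \tfrac13 (1 + \omega^u + \omega^{-u}).
\]
Taking the trace of the first expression kills every term but the constant
one. Summing the second over $u = 0,1,2$ does the same, and both give $1$.
Such agreement holds for every layer and every polynomial, including a
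polynomial chosen to count the occurrences of one singular value.

\paragraph{Notation:}
Positions, offsets and frequencies are all pairs in
$G = \{0,\dots,n-1\}^2$, added mod $n$. We put $\omega = e^{2\pi i/n}$ and
$u \cdot p = u_1 p_1 + u_2 p_2$. For a square matrix $A$ with conjugate
transpose $A^*$, the multiset $\sigma(A)$ of singular values consists of the
nonnegative square roots of the eigenvalues of $A^* A$. Thus, for any
polynomial $f$,
\begin{equation}
\label{e:count}
\tr f(A^* A) = \sum_{s \in \sigma(A)} f(s^2).
\end{equation}
In a union of multisets, multiplicities add. The Kronecker product
$A \otimes B$ is the matrix with blocks $A_{cd} B$; its trace is
$\tr A \, \tr B$.

\section{Analysis}

\subsection{One offset}

The simplest layer has one channel and only translates its input. For
$p \in G$, let $S_p$ be the $n^2 \times n^2$ permutation matrix with
$(S_p x)_r = x_{r+p}$. Then $S_p S_q = S_{p+q}$ and $S_p^T = S_{-p}$.

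\begin{lemma}
\label{l:trace}
For every $p \in G$, we have $\tr S_p = \sum_{u \in G} \omega^{u \cdot p}$.
\end{lemma}
\begin{proof}
If $p = 0$, both sides are $n^2$. Otherwise both are $0$: the shift fixes no
position, and the right side is
$\bigl(\sum_{a=0}^{n-1} \omega^{a p_1}\bigr)
 \bigl(\sum_{b=0}^{n-1} \omega^{b p_2}\bigr)$,
in which some factor is $(z^n - 1)/(z-1)$ for an $n$th root of unity
$z \neq 1$.
\end{proof}

\subsection{Multi-channel convolution}

A kernel $K \in \R^{n \times n \times m \times m}$ assigns to each offset $p$
the $m \times m$ matrix $K_p = K_{p_1,p_2,:,:}$. Its layer maps $X$ to $Y$,
where the output in channel $c$ at position $r$ is
$Y_{c,r} = \sum_{d} \sum_{p} (K_p)_{cd} X_{d,r+p}$. With the entries of $X$
and $Y$ listed channel by channel, the matrix of the layer and its matrix at
frequency $u \in G$ are
\begin{equation}
\label{e:def}
M = \sum_{p \in G} K_p \otimes S_p,
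\qquad
P_u = \sum_{p \in G} K_p \, \omega^{u \cdot p}.
\end{equation}
In terms of the matrix $F_{ab} = \omega^{ab}$, we have
$(P_u)_{cd} = (F^T K_{:,:,c,d} F)_{u_1 u_2}$, so $P_u$ is the matrix that
\citet{sedghi} call $P^{(u_1,u_2)}$.

\begin{theorem}[\citealp{sedghi}]
\label{thm:main}
For every $K \in \R^{n \times n \times m \times m}$,
\[
\sigma(M) = \bigcup_{u \in G} \sigma(P_u).
\]
\end{theorem}

The two sums in (\ref{e:def}) have the same coefficients, and this survives
multiplication.

\begin{lemma}
\label{l:expand}
For every real polynomial $f$ there are real matrices $C_t$, not depending on
$u$, with
\[
f(M^T M) = \sum_{t \in G} C_t \otimes S_t,
\qquad
f(P_u^* P_u) = \sum_{t \in G} C_t \, \omega^{u \cdot t}.
\]
\end{lemma}
\begin{proof}
By (\ref{e:def}),
\[
M^T M = \sum_{p,q} K_p^T K_q \otimes S_{q-p},
\qquad
P_u^* P_u = \sum_{p,q} K_p^T K_q \, \omega^{u \cdot (q-p)}.
\]
On either side, terms are multiplied by multiplying their matrix coefficients
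and adding their offsets. So the $j$th powers have the same coefficients for
every $j \geq 0$ (for $j = 0$, the identity at offset $0$), and so do linear
combinations of powers.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
Fix $s \geq 0$. Choose a real polynomial $f$ that is $1$ at $s^2$ and vanishes
at each of the finitely many other eigenvalues of $M^T M$ and of the matrices
$P_u^* P_u$. By Lemmas~\ref{l:trace} and~\ref{l:expand},
\[
\tr f(M^T M)
= \sum_{t} \tr C_t \, \tr S_t
= \sum_{t} \tr C_t \sum_{u} \omega^{u \cdot t}
= \sum_{u} \tr f(P_u^* P_u).
\]
By (\ref{e:count}), the left side is the multiplicity of $s$ in $\sigma(M)$,
and the right side is its multiplicity in $\bigcup_u \sigma(P_u)$.
\end{proof}

On an $n_1 \times n_2$ grid, the same proof applies with $\omega^{u \cdot p}$
read as $e^{2\pi i (u_1 p_1/n_1 + u_2 p_2/n_2)}$ and $n^2$ as $n_1 n_2$. If
the $K_p$ are $m' \times m$, it shows, unchanged, that the eigenvalues of
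$M^T M$ are those of the $P_u^* P_u$, with multiplicity. This again gives the
theorem, since for $m' < m$ passing to singular values discards the same
number $n_1 n_2 (m - m')$ of zeros from each list.

\section{Regularization}
\label{s:reg}

Fix $c > 0$. For a square matrix with SVD $A = U D V^*$, let $\clip(A)$ be the
result of replacing each diagonal entry $s$ of $D$ by $\min(s,c)$. The
regularizer of \citet{sedghi} computes $\clip(M)$ by clipping each $P_u$ and
transforming back, and then truncates the kernel to its original support. The
clipping step can be justified without knowing the singular vectors of $M$.

\begin{proposition}
There is a real kernel $\tilde K$ such that
$\clip(M) = \sum_r \tilde K_r \otimes S_r$ and, for every $u$,
$\clip(P_u) = \sum_r \tilde K_r \, \omega^{u \cdot r}$.
\end{proposition}
\begin{proof}
By interpolation, choose a real polynomial $f$ with $s f(s^2) = \min(s,c)$ for
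all $s \in \sigma(M)$; at $s = 0$ this holds automatically. If $A = U D V^*$
has all of its singular values in $\sigma(M)$, then
\[
A f(A^* A) = U D f(D^2) V^* = \clip(A).
\]
This applies to $M$ and, by Theorem~\ref{thm:main}, to every $P_u$.
Multiplying the sums in (\ref{e:def}) by those in Lemma~\ref{l:expand} gives
both formulas, with $\tilde K_r = \sum_{p + t = r} K_p C_t$.
\end{proof}

\section{Comparison with the plane-wave proof}
\label{s:compare}

The original proof passes through seven auxiliary statements, but the
plane-wave proof is the fairer benchmark. Written out in full, it has four
steps.
\begin{enumerate}
\item Extend the layer to complex feature maps, and check that it sends the
wave $r \mapsto \omega^{u \cdot r} y$ to the wave
$r \mapsto \omega^{u \cdot r} P_u y$.
\item Use a geometric series to show that waves of different frequencies are
orthogonal, and normalize them.
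\item Count dimensions to see that the waves span all feature maps.
\item Lift an SVD of each $P_u$ to waves and assemble an SVD of $M$, or else
invoke the unitary invariance of singular values and their behavior under
direct sums.
\end{enumerate}
Our proof keeps the arithmetic of the first two steps: the law of exponents
appears in Lemma~\ref{l:expand}, and the geometric series in
Lemma~\ref{l:trace}. The waves, their inner products and normalization, their
completeness, and the assembly all disappear. One choice of a polynomial,
together with (\ref{e:count}), replaces them.

This is the sense in which the proof is simpler. The margin is modest, and a
reader who takes the unitary Fourier transform for granted may find the
plane-wave proof just as quick. That proof also exhibits the singular vectors.
Ours does not, and neither the theorem nor the clipping step requires them.

\end{document}
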